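\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dR}{\mathrm{d}_R}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf Non-Stationary Covariance Functions with Arbitrary\\
Completely Monotone Profiles on Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We prove that the non-stationary construction of Paciorek and
Schervish is valid on every linear network, under the resistance metric, for
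every completely monotone profile. It is necessary and sufficient that the
exponent in the construction be at least a critical index of the network. For
$m$ segments and $n$ vertices this index is at most $2m+(n-1)/2$, and the linear
order is optimal. It equals $2$ exactly for paths and cycles, and we determine it
asymptotically for all trees. Our main theorem strictly contains a recent theorem
of Alegr\'ia, whose profiles turn out to be precisely those that are valid with
exponent $1/2$ on all networks simultaneously. We also obtain a stochastic
representation, together with vector-valued, space-time and variable-smoothness
models.
\end{abstract}

\section{Introduction}

Measurements taken along streets or rivers call for covariance models that
respect the connections of the network and whose range can change from one
region to another. Isotropic models were developed by \citet{AMR} and extended by
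\citet{BS}. Non-stationary fields defined by differential equations are studied
by \citet{BRS} and \citet{LMF}. This paper concerns non-stationary covariance
functions given by explicit formulas.

Let $\cL=\bigcup_{i=1}^m\ell_i$ be a linear network, that is, a connected union
of finitely many planar segments of positive length that meet only at endpoints.
A symmetric kernel $K$ is the covariance function of a Gaussian random field
(GRF) on $\cL$ exactly when it is positive semidefinite, meaning that
$\sum_{j,k}c_jc_kK(s_j,s_k)\geq0$ for all finite families of sites and real
coefficients. It is strictly positive definite if the sum is positive whenever
the sites are distinct and some coefficient is nonzero.

Given positive functions $a$ and $b$, which control the local range and variance,
write $\alpha(s,t)=[a(s)+a(t)]/2$. In $\R^k$, the theorem of \citet{PS} shows that
$\sqrt{b(s)b(t)}\,\alpha(s,t)^{-k/2}\varphi(\|s-t\|^2/\alpha(s,t))$ is positive
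semidefinite for every completely monotone $\varphi$, that is, for every Laplace
transform of a finite positive measure on $[0,\infty)$. On a network with
resistance metric $\dR$, the corresponding kernel is
\begin{equation}\label{model}
K(s,t)=\frac{\sqrt{b(s)b(t)}}{\alpha(s,t)^{\lambda}}\,
\varphi\left(\frac{\dR(s,t)}{\alpha(s,t)}\right),\qquad s,t\in\cL.
\end{equation}
We call $\varphi$ the profile and $\lambda>0$ the exponent. The Euclidean theorem
gives no finite exponent here, because $(\cL,\sqrt{\dR})$ does not embed
isometrically in any finite-dimensional Euclidean space.

The closest earlier result is Theorem 3.1 of \citet{Al}. It states that
\eqref{model} is positive semidefinite when $\lambda=1/2$ and $\varphi$ is a
generalized Stieltjes function of the form
\begin{equation}\label{stieltjes}
\varphi(x)=\int(1+wx)^{-\lambda}\dd F(w),
\end{equation}
with $F$ a finite positive measure. The same conclusion for all $\lambda>0$
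follows by the method of \citet{Me}; see also \citet{DS}. A nonzero profile
\eqref{stieltjes} cannot decay faster than $x^{-\lambda}$, so the exponential and
Mat\'ern profiles are excluded for every $\lambda$. Related questions arise for
the space-time class of \citet{Gn}. \citet{TZ} let the network distance rescale
the time lag. \citet{PWG} rescale the network distance, using Stieltjes profiles
on general networks and a compactly supported profile on trees. On trees,
\citet{Al2} makes Euclidean models available by replacing the metric.

We show that each network has a finite critical index $\nu(\cL)$ that plays the
role of half the dimension. Our main theorem gives, for every $\lambda>0$, a class
of valid profiles strictly larger than \eqref{stieltjes}. All completely monotone
profiles are valid if and only if $\lambda\geq\nu(\cL)$. The key step is that a
Brownian bridge, although infinite-dimensional, adds at most $2$ to the index.

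We then study the size of the index. It is at most $5m/2$ on every network, is
asymptotic to $m/4$ on stars, and is at least of order $m/\log m$ on square grids.
We also prove a converse of the theorem of \citet{Al}: a profile that is valid
with the same exponent on all networks must have the form \eqref{stieltjes}. Any
enlargement of that class must therefore depend on the network.

Section \ref{sec:metric} collects the facts we need about $\dR$. Section
\ref{sec:main} states the main results and gives examples, Section \ref{sec:ext}
contains extensions, and Section \ref{sec:disc} discusses limitations. The proofs
are in the appendices.

\section{Resistance metric}\label{sec:metric}

Let $n$ be the number of vertices of $\cL$ and $|\ell_i|$ the length of $\ell_i$.
Integrals and derivatives on $\cL$ refer to arc length, with an orientation fixed
on each segment. \citet{AMR} define
\[
\dR(s,t)={\rm var}[A(s)-A(t)],\qquad A=A_0+A_1+\dots+A_m,
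\]
where the summands are independent centered GRFs. For $i\geq1$, $A_i$ is a
standard Brownian bridge along $\ell_i$ and vanishes elsewhere. The field $A_0$ is
affine on each segment. The precision matrix of its vertex values is the graph
Laplacian with conductances $1/|\ell_i|$, with $1$ added to one diagonal entry.

The increments of $A_0$ span a space of dimension $n-1$. Hence its variogram is
$\|z(s)-z(t)\|^2$ for a map $z:\cL\to\R^{n-1}$ that is affine on each segment. Let
$x_i(s)\in(0,1)$ be the relative position of $s$ along $\ell_i$ if $s$ is interior
to $\ell_i$, and put $x_i(s)=0$ otherwise. The variogram of a Brownian bridge then
gives
\begin{equation}\label{decomp}
\dR(s,t)=\|z(s)-z(t)\|^2+\sum_{i=1}^m|\ell_i|\,|h_i|\,(1-|h_i|),
\qquad h_i=x_i(s)-x_i(t).
\end{equation}

We use two further facts from \citet{AMR}.
\begin{itemize}
\item[(R1)] The metric $\dR$ is the effective resistance of $\cL$, with unit
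resistance per unit length. In particular, it scales linearly when $\cL$ is
dilated, and it is the path length on a tree.
\item[(R2)] For a vertex $o$, the function
$G(s,t)=[\dR(o,s)+\dR(o,t)-\dR(s,t)]/2$ is the reproducing kernel of the Hilbert
space of absolutely continuous $f:\cL\to\R$ with $f(o)=0$ and finite squared norm
$\int_\cL(f')^2$.
\end{itemize}

\section{Non-stationary covariance functions}\label{sec:main}

\subsection{Main result}

For $\lambda,\nu>0$, consider the normalized Bessel function and the Kummer
function
\[
\Omega_\nu(x)=\sum_{k\geq0}\frac{(-x)^k}{k!\,(\nu)_k}
=\Gamma(\nu)\,x^{(1-\nu)/2}J_{\nu-1}(2\sqrt x),
\qquad
M_{\lambda,\nu}(x)=\sum_{k\geq0}\frac{(\lambda)_k(-x)^k}{k!\,(\nu)_k},
\]
where $(\nu)_k=\Gamma(\nu+k)/\Gamma(\nu)$. Say that $\nu$ is \emph{admissible} for
a symmetric kernel $\gamma\geq0$ if $\Omega_\nu(u\gamma(s,t))$ is positive
semidefinite for every $u>0$. The \emph{critical index} $\nu(\cL)$ is the infimum
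of the numbers admissible for $\dR$.

\begin{thm}\label{main}
Every linear network with $m$ segments and $n$ vertices satisfies
\begin{equation}\label{bound}
2\leq\nu(\cL)\leq 2m+\frac{n-1}{2}.
\end{equation}
Let $\lambda,\nu>0$, let $a,b:\cL\to(0,\infty)$, let $F$ be a nonzero finite
positive measure on $(0,\infty)$, and put
\begin{equation}\label{cova}
K(s,t)=\frac{\sqrt{b(s)b(t)}}{\alpha(s,t)^\lambda}\int_0^\infty
M_{\lambda,\nu}\left(\frac{w\,\dR(s,t)}{\alpha(s,t)}\right)\dd F(w).
\end{equation}
\begin{itemize}
\item[(i)] If $\nu\geq\nu(\cL)$, then $K$ is strictly positive definite for all
$\lambda$, $a$, $b$ and $F$.
\item[(ii)] If $\nu<\nu(\cL)$, then for every $\lambda$ there is a continuous $a$
for which $K$, with $b=1$ and $F=\delta_1$, is not positive semidefinite.
\end{itemize}
\end{thm}

The proof is in Appendix \ref{app:main}. It uses Bessel kernels in the way that
\citet{Sch} does in $\R^k$, and it shares with \citet{Al} the idea of working with
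the field $A$.

Since $M_{\lambda,\lambda}(x)=e^{-x}$, the choice $\nu=\lambda$ gives the network
version of the Paciorek--Schervish theorem. (Constant profiles are limits of
exponential ones.)

\begin{cor}\label{cm}
The kernel \eqref{model} is positive semidefinite for all $a$, $b$ and all
completely monotone $\varphi$ if and only if $\lambda\geq\nu(\cL)$. In particular,
this holds whenever $\lambda\geq2m+(n-1)/2$.
\end{cor}

Theorem \ref{main} also enlarges \eqref{stieltjes} at each fixed exponent. For
$\nu\geq2$, Appendix \ref{app:main} shows that
\begin{equation}\label{contain}
(1+x)^{-\lambda}=\frac1{\Gamma(\nu)}\int_0^\infty
M_{\lambda,\nu}(wx)\,w^{\nu-1}e^{-w}\dd w,
\end{equation}
so the case $\lambda=1/2$ contains Theorem 3.1 of \citet{Al}. The inclusion is
strict. By the Cauchy--Schwarz inequality, a profile \eqref{stieltjes} that is
smooth at $0$ satisfies $\varphi(0)\varphi''(0)\geq(1+1/\lambda)\varphi'(0)^2$. For
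$M_{\lambda,\nu}$ this would say $\nu\geq\nu+1$.

\subsection{Sharpness}

Let $\Lambda_\kappa$ be the largest eigenvalue of the integral operator on
$L^2(\cL)$ with kernel $\kappa e^{-\kappa\dR(s,t)}$, and let
$\Lambda=\sup_{\kappa>0}\Lambda_\kappa$. A star is a network whose segments share
a common endpoint.

\begin{thm}\label{size}
There are absolute constants $c,C>0$ such that the following statements hold.
\begin{itemize}
\item[(i)] $\nu(\cL)=2$ if and only if $\cL$ is a path or a cycle.
\item[(ii)] Every tree satisfies $|\nu(\cL)-\Lambda/2|\leq C\sqrt\Lambda$. For a
star with $m$ segments, $\nu(\cL)=m/4+O(\sqrt m)$.
\item[(iii)] For every network, every vertex $o$ and every $r>0$, with
$\rho=\dR(o,\cdot)$,
\[
\nu(\cL)\geq\frac cr\int_{\{\rho\leq r\}}\rho'(s)^2\dd s.
\]
For a square grid with $m$ unit segments, $\nu(\cL)\geq c\,m/\log m$.
\end{itemize}
\end{thm}

Thus the upper bound in \eqref{bound} has the right order on stars, and it is
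within a logarithmic factor of the truth on grids. The integral in (iii) is a
local form of the tau constant of \citet{BR}. Appendix \ref{app:size} contains the
proof.

The next theorem describes what remains possible if the model may not depend on
the network.

\begin{thm}\label{universal}
Let $\lambda>0$ and let $\varphi:[0,\infty)\to\R$ be continuous. The following are
equivalent.
\begin{itemize}
\item[(a)] The kernel \eqref{model} is positive semidefinite on every linear
network, for all $a$ and $b$.
\item[(b)] It is positive semidefinite on every star, for $b=1$ and all
continuous $a$.
\item[(c)] The profile has the form \eqref{stieltjes}, with $F$ a finite positive
measure on $[0,\infty)$.
\end{itemize}
\end{thm}

The implication from (c) to (a) is the known result recalled in the introduction.
Our contribution is the converse, proved in Appendix \ref{app:universal}.

\subsection{Examples}

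\begin{example}
For $\sigma:\cL\to(0,\infty)$, the kernel
\begin{equation}\label{expo}
K(s,t)=\sigma(s)\sigma(t)\left(\frac{2\sqrt{a(s)a(t)}}{a(s)+a(t)}\right)^{\lambda}
\exp\left(-\frac{2\,\dR(s,t)}{a(s)+a(t)}\right)
\end{equation}
has variance $\sigma(s)^2$. Where $a$ is constant, its correlation is exponential
with scale $a$. It is valid for all $a$ exactly when $\lambda\geq\nu(\cL)$. Under
this condition $e^{-x}$ may be replaced by $\exp(-x^\theta)$ or
$(1+x^\theta)^{-\eta}$, with $0<\theta\leq1$ and any $\eta>0$.
\end{example}

\begin{example}
On a path or a cycle we may take $\nu=2$. Since $M_{1,2}(x)=(1-e^{-x})/x$, the
kernel
\[
K(s,t)=\sqrt{b(s)b(t)}\;\frac{1-\exp\{-\dR(s,t)/\alpha(s,t)\}}{\dR(s,t)},
\qquad K(s,s)=\frac{b(s)}{a(s)},
\]
is valid for all $a$ and $b$. On every other network it fails for some continuous
$a$, by Theorems \ref{main}(ii) and \ref{size}(i).
\end{example}

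\section{Extensions of the framework}\label{sec:ext}

\subsection{Stochastic representation}

For $u>0$ and $k\in\mathbb Z$, put
\begin{equation}\label{pk}
p_k(u)=\frac2u\left[1-(-1)^k\cos\sqrt{\pi^2k^2+u}\,\right].
\end{equation}
By Lemma \ref{bridge}, these numbers form a probability distribution on
$\mathbb Z$. They yield a random cosine with covariance \eqref{cova}. In contrast
to Proposition 4.1 of \citet{Al}, no Brownian bridge has to be simulated.

\begin{proposition}\label{stoch}
Let $F$ be a probability measure. Take independent variables $W\sim F$, $U$ with a
positive density $g$ on $(0,\infty)$, $S$ uniform on the unit sphere of
$\R^{n-1}$, $\vartheta$ uniform on $[0,2\pi]$, and $(D_0,\dots,D_m)$ Dirichlet with
parameters $((n-1)/2,2,\dots,2)$. Given these, draw independent integers $k_i$ with
laws $p_k(UWD_i|\ell_i|)$. Then
\[
X(s)=\sqrt{\frac{2b(s)U^{\lambda-1}}{\Gamma(\lambda)g(U)}}\;e^{-Ua(s)/2}
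\cos\Big(\vartheta+2\sqrt{UWD_0}\,\langle S,z(s)\rangle
+2\pi\sum_{i=1}^mk_ix_i(s)\Big)
\]
is centered and has covariance \eqref{cova} with $\nu=2m+(n-1)/2$.
\end{proposition}

\subsection{Vector-valued, space-time and variable-smoothness GRFs}

A symmetric kernel $\gamma$ is conditionally negative definite if
$\sum_{j,k}c_jc_k\gamma(\theta_j,\theta_k)\leq0$ whenever $\sum_jc_j=0$.

\begin{thm}\label{ext}
Let $\lambda>0$ and $\nu\geq\nu(\cL)$. Let $\gamma>0$ be a conditionally negative
definite kernel on a set $\Theta$, and let $F$ be a $\sigma$-finite positive
measure on $(0,\infty)$. Let $C_w$ be positive semidefinite kernels on $\Theta$,
measurable in $w$, with $\int C_w(\theta,\theta)\dd F(w)<\infty$ for all $\theta$.
Then
\[
K\big((s,\theta),(t,\theta')\big)=\frac1{\gamma(\theta,\theta')^\lambda}
\int_0^\infty M_{\lambda,\nu}\left(\frac{w\,\dR(s,t)}{\gamma(\theta,\theta')}\right)
C_w(\theta,\theta')\dd F(w)
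\]
is a positive semidefinite kernel on $\cL\times\Theta$.
\end{thm}

Proposition \ref{stoch} and Theorem \ref{ext} are proved in Appendix
\ref{app:ext}. The theorem has three direct consequences.

\emph{Vector-valued fields.} Take $\Theta=\cL\times\{1,\dots,q\}$, positive
functions $a_i,b_i$, and a positive semidefinite matrix $[\beta_{ij}]$. Put
$\gamma=\alpha_{ij}(s,t)=[a_i(s)+a_j(t)]/2$ and
$C_w=\beta_{ij}\sqrt{b_i(s)b_j(t)}$. For finite $F$ we obtain the matrix-valued
covariance function
\[
K_{ij}(s,t)=\frac{\beta_{ij}\sqrt{b_i(s)b_j(t)}}{\alpha_{ij}(s,t)^\lambda}
\int_0^\infty M_{\lambda,\nu}\left(\frac{w\,\dR(s,t)}{\alpha_{ij}(s,t)}\right)\dd F(w).
\]
By \eqref{contain}, this contains Theorem 4.1 of \citet{Al}.

\emph{Space-time fields.} Take $\Theta=\R$, and let $\gamma$ be a temporal variogram
plus a positive constant. Then $\gamma^{-\lambda}\varphi(\dR/\gamma)$ is valid for
all completely monotone $\varphi$ when $\lambda\geq\nu(\cL)$. This gives the class
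of \citet{Gn}, with space rescaled by time, on networks with any number of cycles.

\emph{Variable smoothness.} Let
$\mathcal M_\mu(x)=2^{1-\mu}x^\mu\mathcal K_\mu(x)/\Gamma(\mu)$ be the Mat\'ern
function, where $\mathcal K_\mu$ is the modified Bessel function of the second
kind. For $0<\mu<1/2$, the classical integral for $\mathcal K_{-\mu}$
\citep[Chapter 6]{Wa} reads
\[
\int_1^\infty e^{-wx}(w^2-1)^{-\mu-1/2}\dd w
=\frac{\Gamma(\mu)\Gamma(1/2-\mu)}{2\sqrt\pi}\,\mathcal M_\mu(x).
\]
Let $\mu:\cL\to(0,1/2)$ and $\bar\mu=[\mu(s)+\mu(t)]/2$. For $w>1$, the kernel
$C_w=\sqrt{b(s)b(t)}(w^2-1)^{-\bar\mu-1/2}$ on $\Theta=\cL$ is positive semidefinite
of rank one. Therefore
\[
K(s,t)=\frac{\sqrt{b(s)b(t)}}{\alpha(s,t)^\lambda}\,
\Gamma(\bar\mu)\,\Gamma(1/2-\bar\mu)\,
\mathcal M_{\bar\mu}\left(\frac{\dR(s,t)}{\alpha(s,t)}\right)
\]
is valid for $\lambda\geq\nu(\cL)$. Variance, range and smoothness all vary in
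space. The device of averaging the smoothness parameter is due to \citet{St} in
the Euclidean case.

\section{Discussion}\label{sec:disc}

A single number decides whether the Paciorek--Schervish construction accepts all
completely monotone profiles on a given network. This number is always finite and
grows at most linearly with the number of segments. Generalized Stieltjes
profiles are exactly those whose validity does not depend on the network.

The lower bounds have a practical cost. In \eqref{expo}, the correlation between
$s$ and $t$ is at most $[\cosh\{\frac12\log(a(s)/a(t))\}]^{-\lambda}$. On a large
grid, an exponent that is valid for every $a$ therefore permits strong correlation
only between sites of similar range. Smaller exponents may suffice when $a$ is
restricted, a question we have not studied. The variable-smoothness model covers
only $\mu<1/2$ and does not produce differentiable fields.

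The largest index of a network with $m$ segments lies between $m/4-O(\sqrt m)$
and $5m/2$, and we do not know the best constant. An analogue of Theorem
\ref{size}(ii) for networks with cycles also remains open.

\section*{Appendices}
\appendix

\section{Proof of Theorem \ref{main}}\label{app:main}

\subsection{Classical identities}

Let $\lambda,\mu,\nu,p>0$, and let $D$ have the Beta$(\mu,\nu)$ law, so that
$\E[D^j(1-D)^k]=(\mu)_j(\nu)_k/(\mu+\nu)_{j+k}$. Termwise operations on absolutely
convergent series give
\begin{gather}
p^{-\lambda}M_{\lambda,\nu}(x/p)=\frac1{\Gamma(\lambda)}\int_0^\infty
u^{\lambda-1}e^{-up}\,\Omega_\nu(ux)\dd u,\label{laplace}\\
\Omega_{\mu+\nu}(x+y)=\E\big[\Omega_\mu(Dx)\,\Omega_\nu((1-D)y)\big],\label{sonine}\\
\Omega_\nu'=-\Omega_{\nu+1}/\nu,\qquad
x\Omega_\nu''+\nu\Omega_\nu'+\Omega_\nu=0.\label{ode}
\end{gather}
Equation \eqref{sonine} is Sonine's second finite integral \citep[Chapter 12]{Wa}.
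We have $\Omega_{1/2}(x)=\cos(2\sqrt x)$ and
$\Omega_{3/2}(x)=\sin(2\sqrt x)/(2\sqrt x)$. For $\nu>1/2$, \eqref{sonine} yields
Poisson's integral
\begin{equation}\label{poisson}
\Omega_\nu(\nu x)=\frac{\Gamma(\nu)}{\sqrt{\pi\nu}\,\Gamma(\nu-1/2)}
\int_{-\sqrt\nu}^{\sqrt\nu}\cos(2y\sqrt x)\,(1-y^2/\nu)^{\nu-3/2}\dd y.
\end{equation}
For such $\nu$, it follows that $|\Omega_\nu|\leq1$ and $|M_{\lambda,\nu}|\leq1$ on
$[0,\infty)$, and that $\Omega_\nu(x)\to0$ as $x\to\infty$. Termwise integration
also gives $\int_0^\infty\Omega_\nu(wx)w^{\nu-1}e^{-w}\dd w=\Gamma(\nu)e^{-x}$.
Together with \eqref{laplace} and Fubini's theorem, this proves \eqref{contain}.

\subsection{The upper bound}

Products and mixtures of positive semidefinite kernels are positive semidefinite.
Hence, by \eqref{sonine}, if $\nu_1$ is admissible for $\gamma_1$ and $\nu_2$ for
$\gamma_2$, then $\nu_1+\nu_2$ is admissible for $\gamma_1+\gamma_2$. Taking
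$\gamma_2=0$ shows that every number above an admissible one is admissible.

For $S$ uniform on the unit sphere of $\R^k$, we have the classical formula
\citep{Sch}
\begin{equation}\label{sphere}
\Omega_{k/2}(\|y\|^2)=\E\big[e^{2\ii\langle S,y\rangle}\big],\qquad y\in\R^k.
\end{equation}
So $(n-1)/2$ is admissible for the first term of \eqref{decomp}. Since
$p_k(u)\geq0$, the next lemma shows that $2$ is admissible for each of the other $m$
terms. This proves the upper bound in \eqref{bound}.

\begin{lem}\label{bridge}
For $u>0$ and $|h|\leq1$, with $p_k$ as in \eqref{pk},
\[
\Omega_2\big(u|h|(1-|h|)\big)=\sum_{k\in\mathbb Z}p_k(u)\,e^{2\pi\ii kh}.
\]
\end{lem}

\begin{proof}
If $y$ is uniform on $[0,1]$, then $y^2$ has the Beta$(1/2,1)$ law. Thus
\eqref{sonine} gives, for $v>0$,
\[
\int_0^1\cos(\pi ky)\,\Omega_1\Big(\frac{v(1-y^2)}4\Big)\dd y
=\Omega_{3/2}\Big(\frac{\pi^2k^2+v}4\Big)
=\frac{\sin\sqrt{\pi^2k^2+v}}{\sqrt{\pi^2k^2+v}}.
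\]
It also gives $\Omega_2(ux)=u^{-1}\int_0^u\Omega_1(vx)\dd v$. Substituting
$h=(1+y)/2$, we find
\begin{align*}
\int_0^1\Omega_2(uh(1-h))\,e^{-2\pi\ii kh}\dd h
&=(-1)^k\int_0^1\cos(\pi ky)\,\Omega_2\Big(\frac{u(1-y^2)}4\Big)\dd y\\
&=\frac{(-1)^k}u\int_0^u\frac{\sin\sqrt{\pi^2k^2+v}}{\sqrt{\pi^2k^2+v}}\dd v
=p_k(u).
\end{align*}
As $p_k(u)=O(k^{-2})$, the Fourier series converges uniformly, and the identity
holds on $[0,1]$. Both sides are even in $h$.
\end{proof}

\subsection{The lower bound}\label{app:lower}

Let $\nu>1/2$ be admissible for $\dR$, and choose $q\geq1$ segments at a common
vertex. Consider points on them at arc lengths $\varepsilon x$ and $\varepsilon y$
from the vertex. By \eqref{decomp}, as $\varepsilon\to0$, $\dR/\varepsilon$ tends to
$|x-y|$ if they lie on the same segment and to $x+y$ otherwise. Using the same
positions and coefficients on all $q$ segments, we conclude that
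\[
\Omega_\nu(|x-y|)+(q-1)\,\Omega_\nu(x+y)
\]
is a positive semidefinite kernel on $[0,\infty)$. It is bounded and continuous.

For $\operatorname{Re}\zeta>0$, put $f_\zeta(x)=e^{-x/\zeta}/\zeta$ and
\[
L_\nu(\zeta)=\int_0^\infty e^{-x/\zeta}\,\Omega_\nu(x)\dd x
=\sum_{k\geq0}\frac{(-1)^k\zeta^{k+1}}{(\nu)_k}.
\]
The series is entire, and $L_2(\zeta)=1-e^{-\zeta}$. Integrating the kernel against
$f_\zeta(x)f_\xi(y)$ gives
\begin{equation}\label{bilinear}
B(\zeta,\xi)=\frac{L_\nu(\zeta)+L_\nu(\xi)}{\zeta+\xi}
+(q-1)\,\frac{L_\nu(\zeta)-L_\nu(\xi)}{\zeta-\xi},
\end{equation}
where the last quotient means $L_\nu'(\zeta)$ when $\xi=\zeta$.

Take $q=1$. The inequality $B(\zeta,\bar\zeta)\geq0$ and continuity give
$\operatorname{Re}L_\nu(\ii y)\geq0$ for all real $y$. The inequality is strict for
small $y\neq0$, since $\operatorname{Re}L_\nu(\ii y)=y^2/\nu+O(y^4)$. Suppose that
$\nu<2$, and let $D$ have the Beta$(\nu,2-\nu)$ law. The series shows that
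$L_2(\zeta)=\E[L_\nu(D\zeta)/D]$. Hence $\operatorname{Re}L_2(2\pi\ii)>0$, whereas
$L_2(2\pi\ii)=0$.

So no number in $(1/2,2)$ is admissible, and by monotonicity no smaller one is.
This completes \eqref{bound}. Since $\Omega_\nu$ is continuous in $\nu$, the set of
admissible numbers is exactly $[\nu(\cL),\infty)$.

\subsection{Parts (i) and (ii)}

For (i), take distinct sites $s_j$ and coefficients $c_j$, not all zero. Put
$y_j(u)=c_j\sqrt{b(s_j)}\,e^{-ua(s_j)/2}$. By \eqref{laplace},
\[
\sum_{j,k}c_jc_kK(s_j,s_k)=\int_0^\infty\!\!\int_0^\infty
\frac{u^{\lambda-1}}{\Gamma(\lambda)}
\sum_{j,k}y_j(u)y_k(u)\,\Omega_\nu\big(uw\,\dR(s_j,s_k)\big)\dd u\dd F(w).
\]
The inner sum is nonnegative because $\nu$ is admissible. For fixed $w>0$, the
matrix $[\Omega_\nu(uw\,\dR(s_j,s_k))]$ tends to the identity as $u\to\infty$. The sum
is therefore positive for large $u$, which proves (i).

\begin{lem}\label{free}
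Let $f$ be continuous on $(0,\infty)\times[0,\infty)$. Suppose that
$f(\alpha(s,t),\dR(s,t))$ is positive semidefinite on $\cL$ for every continuous
$a>0$. Then the matrix $[f((a_j+a_k)/2,\dR(s_j,s_k))]$ is positive semidefinite for
all numbers $a_j>0$ and all sites $s_j$, repetitions being allowed.
\end{lem}

\begin{proof}
For distinct sites, choose a positive continuous $a$ with $a(s_j)=a_j$. Since $\cL$
has no isolated points, the general case follows by perturbing the sites and
passing to the limit.
\end{proof}

For (ii), suppose that $\alpha^{-\lambda}M_{\lambda,\nu}(\dR/\alpha)$ is positive
semidefinite for every continuous $a$. Fix $s_j$ and $c_j$, and put
$Q(u)=\sum_{j,k}c_jc_k\Omega_\nu(u\,\dR(s_j,s_k))$. Given a real polynomial
$P(x)=\sum_l\beta_lx^l$, apply Lemma \ref{free} to the sites $s_j$ with values $1+2l$
and coefficients $c_j\beta_l$. By \eqref{laplace},
\[
\int_0^\infty u^{\lambda-1}e^{-u}P(e^{-u})^2\,Q(u)\dd u\geq0.
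\]
The function $u^{\lambda-1}e^{-u}Q(u)$ is integrable. By the Weierstrass theorem,
the inequality extends to all continuous $P$ on $[0,1]$. Hence $Q\geq0$, so $\nu$ is
admissible and $\nu\geq\nu(\cL)$. \qed

\section{Proof of Theorem \ref{size}}\label{app:size}

In this appendix $d=\dR$, and $C$ denotes an absolute constant that may change
from line to line.

\subsection{Paths and cycles}

On a cycle of length $\ell$, (R1) and the parallel law give $d=\ell|h|(1-|h|)$,
where $h=(x-y)/\ell$ and $x,y$ are arc length coordinates. So $2$ is admissible by
Lemma \ref{bridge}. Letting $\ell\to\infty$ shows that $2$ is admissible for $|x-y|$,
the metric of a path.

Every other network has a vertex of degree at least three. If $2$ were admissible,
we could take $\nu=2$ and $q=3$ in Appendix \ref{app:lower}. Testing the kernel on
the real function $\operatorname{Im}f_\zeta$ would give
$B(\zeta,\bar\zeta)-\operatorname{Re}B(\zeta,\zeta)\geq0$. For
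$\zeta=\varepsilon+2\pi\ii$ and $\varepsilon\downarrow0$, however, \eqref{bilinear}
gives
\[
B(\zeta,\bar\zeta)=\frac{1-e^{-\varepsilon}}\varepsilon\to1,
\qquad
B(\zeta,\zeta)=\frac{1-e^{-\varepsilon}}\zeta+2e^{-\varepsilon}\to2.
\]
This contradiction proves (i).

\subsection{A uniform expansion}

Put $\psi(r)=\Omega_\nu(\nu r)$ and $\chi=\psi+\psi'$. Then $\psi(0)=1$ and
$\psi'(0)=-1$. The number $\nu$ is admissible exactly when $\psi(d)$ is positive
semidefinite on every dilated copy $\kappa\cL$ of the network.

\begin{lem}\label{expansion}
For $\nu\geq20$ and $r\geq0$, we have $|\psi''(r)|\leq C$ and
\[
|\chi(r)|+|\chi'(r)|\leq\frac C{\nu(1+r)^2},
\qquad
\Big|\chi(r)+\chi'(r)+\frac{e^{-r}}\nu\Big|\leq\frac C{\nu^2(1+r)^2}.
\]
\end{lem}

\begin{proof}
The constant in \eqref{poisson} is at most $1$, by log-convexity of $\Gamma$. The
function $(1-y^2/\nu)_+^{\nu-3/2}$ is of class $C^8$, and its eighth derivative is
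bounded in absolute value by
\[
C(1+y^8)(1-y^2/\nu)_+^{\nu-19/2}\leq C(1+y^8)e^{-y^2/2}.
\]
Eight integrations by parts give $|\Omega_\nu(\nu x)|\leq C(1+x)^{-4}$, uniformly in
$\nu\geq20$. By \eqref{ode}, $\psi^{(j)}(r)=(-\nu)^j\Omega_{\nu+j}(\nu r)/(\nu)_j$. Hence
$|\psi^{(j)}(r)|\leq C(1+r)^{-4}$ for $j\leq4$.

The differential equation in \eqref{ode} says that $\chi=-r\psi''/\nu$. It follows
that $|\chi^{(j)}(r)|\leq C\nu^{-1}(1+r)^{-3}$ for $j\leq2$. Moreover,
\[
-\nu(\chi+\chi')=\psi''+r\chi''=\psi-\chi+\chi'+r\chi'',
\qquad
\psi(r)=e^{-r}+\int_0^re^{x-r}\chi(x)\dd x.
\]
Inserting the bounds on $\chi$, $\chi'$ and $\chi''$ proves the last estimate.
\end{proof}

\subsection{Trees}

The number $\Lambda$ is invariant under dilation. On a tree, the row integrals of
$\kappa e^{-\kappa d}$ are at most $2m$, so $\Lambda\leq2m$. Testing on the indicator of
one segment and letting $\kappa\to\infty$ gives $\Lambda\geq2$. Testing with
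$\kappa=1/r$ on the indicator of the ball of radius $r$ about $s$ shows that its total
length $V(s,r)$ is at most $e^2\Lambda r$. Hence, on every dilated copy of the tree,
\begin{equation}\label{rows}
\int\frac{\dd t}{(1+d(s,t))^2}=\int_0^\infty\frac{2V(s,r)}{(1+r)^3}\dd r
\leq e^2\Lambda.
\end{equation}

Let $\nu\geq20$ and work on $\kappa\cL$. Orient all segments away from a vertex $o$,
and write $[o,s]$ for the path from $o$ to $s$. Given sites $s_j$ and coefficients
$c_j$, put
\[
\beta=\sum_jc_je^{-d(o,s_j)},\qquad
g(t)=e^{d(o,t)}\sum_jc_je^{-d(o,s_j)}\,\mathbf 1_{[o,s_j]}(t).
\]
These pairs $(\beta,g)$ are dense in $\R\times L^2$. Indeed, differences of the
indicators give all subintervals of segments, and the site $o$ changes only
$\beta$. Integrating the derivative of $e^{d(o,\cdot)}f$ along each $[o,s_j]$ gives,
for Lipschitz $f$,
\begin{equation}\label{transform}
\sum_jc_jf(s_j)=\beta f(o)+\int g\,(f+f').
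\end{equation}
If $f$ also has a jump of size $J$ at a point $t$ that is neither a vertex nor a
site, the right-hand side gains the term $Jg(t)$.

We apply \eqref{transform} in both variables to
$Q=\sum_{j,k}c_jc_k\psi(d(s_j,s_k))$. The function $(1+\partial_t)\psi(d(s,t))$ equals
$(\psi-\psi')(d)$ if $t\in[o,s]$, and $(\psi+\psi')(d)$ otherwise. As a function of $s$,
it jumps by $2$ at $s=t$. Away from the jump, applying $1+\partial_s$ gives
$(\chi-\chi')(d)$ if $t\in[o,s]$ or $s\in[o,t]$, and $(\chi+\chi')(d)$ otherwise. With
$Q_0=\beta^2+2\|g\|^2$, we obtain
\begin{align*}
Q=Q_0&+2\beta\int\chi(d(o,t))\,g(t)\dd t
+\iint(\chi+\chi')(d(s,t))\,g(s)g(t)\dd s\dd t\\
&-4\int g(s)\int_{[o,s]}\chi'(d(s,t))\,g(t)\dd t\dd s.
\end{align*}

We estimate the three terms after $Q_0$ by Lemma \ref{expansion}, \eqref{rows} and
the Cauchy--Schwarz inequality. The first is at most
$C\nu^{-1}\sqrt\Lambda\,|\beta|\,\|g\|$ in absolute value. In the second, replacing
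$\chi+\chi'$ by $-e^{-d}/\nu$ costs at most $C\nu^{-2}\Lambda\|g\|^2$. The third is
bounded by
\[
\frac C\nu\left(\int g(s)^2\int_{[o,s]}\frac{\dd t}{(1+d)^2}\dd s\right)^{1/2}
\left(\int g(t)^2\int\frac{\dd s}{(1+d)^2}\dd t\right)^{1/2}
\leq\frac{C\sqrt\Lambda}\nu\,\|g\|^2.
\]
Consequently, for an absolute constant $C_1$,
\[
\left|Q-Q_0+\frac1\nu\iint e^{-d(s,t)}g(s)g(t)\dd s\dd t\right|
\leq C_1\Big(\frac{\sqrt\Lambda}\nu+\frac\Lambda{\nu^2}\Big)Q_0.
\]

By density, the supremum of the double integral divided by $Q_0$ is
$\Lambda_\kappa/2$. Now let $\kappa$ vary. A number $\nu\geq20$ is admissible if
\[
\nu\geq\Lambda/2+C_1(\sqrt\Lambda+\Lambda/\nu),
\]
and only if
\[
\nu\geq\Lambda/2-C_1(\sqrt\Lambda+\Lambda/\nu).
\]
The first condition holds for $\nu=\Lambda/2+C_1\sqrt\Lambda+2C_1+20$. The second
applies to the admissible number $\nu=\nu(\cL)+20\sqrt\Lambda$. Since $\Lambda\geq2$,
together they give $|\nu(\cL)-\Lambda/2|\leq C\sqrt\Lambda$.

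On a star, let $x$ and $y$ denote distances to the center. The kernel
$\kappa e^{-\kappa d}$ is the rank-one kernel $\kappa e^{-\kappa(x+y)}$ plus a nonnegative
symmetric kernel that vanishes between different segments. The latter has row
integrals at most $2$. The norm of the rank-one part is
$\frac12\sum_i(1-e^{-2\kappa|\ell_i|})$, with supremum $m/2$. Thus
$|\Lambda-m/2|\leq2$, which completes (ii).

\subsection{General networks}

By dilation we may take $r=1$. Let $\nu=\max\{\nu(\cL),\nu_0\}$, where $\nu_0\geq20$ is an
absolute constant so large that Lemma \ref{expansion} gives
$\chi+\chi'\leq-e^{-2}/(2\nu)$ on $[0,2]$. Let $G$ be as in (R2), and write $G_s$ and
$G_t$ for its partial derivatives. The reproducing property gives
\begin{equation}\label{energy}
\int G_s(s,t)^2\dd s=G(t,t)=\rho(t).
\end{equation}

By \eqref{decomp}, $G$ is a polynomial of degree at most two on each
$\ell_i\times\ell_j$, plus $-|s-t|/2$ when $i=j$. So, as a distribution on these
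rectangles, $\partial_s\partial_tG=\delta-R$. Here $\delta$ is the kernel of the identity,
and $R$ is constant on each rectangle. For a step function $g$, the functional
$f\mapsto\int gf'$ is a finite combination of point evaluations, and it has norm at
most $\|g\|$ on the space in (R2). Applying it to both variables of $G$ gives
\[
\|g\|^2-\iint R(s,t)g(s)g(t)\dd s\dd t\leq\|g\|^2.
\]
Hence $R$ is positive semidefinite.

Apply the same functional to both variables of the positive semidefinite kernel
\[
e^{\rho(s)+\rho(t)}\psi(d(s,t))
=e^{\rho(s)+\rho(t)}\psi\big(\rho(s)+\rho(t)-2G(s,t)\big).
\]
By the chain rule, its mixed derivative is $e^{\rho(s)+\rho(t)}$ times
$-2\psi'(d)(\delta-R)+H$, where
\[
H=4\psi''(d)\,G_sG_t-2\chi'(d)\big[G_s\rho'(t)+G_t\rho'(s)\big]
+(\chi+\chi')(d)\,\rho'(s)\rho'(t).
\]
The kernel $-\psi'(d)=\Omega_{\nu+1}(\nu d)$ is positive semidefinite, because $\nu+1$ is
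admissible. The term containing $R$ therefore makes a nonpositive contribution,
and
\begin{equation}\label{test}
0\leq2\int e^{2\rho}g^2+\iint e^{\rho(s)+\rho(t)}H(s,t)\,g(s)g(t)\dd s\dd t.
\end{equation}
As $H$ is bounded, this extends to all $g\in L^2$.

Take $g=\rho'\,\mathbf 1_{\{\rho\leq1\}}$ and put $T=\|g\|^2$. On the support of
$g(s)g(t)$ we have $d\leq2$ and $1\leq e^{\rho(s)+\rho(t)}\leq e^2$. By \eqref{energy},
symmetry and the Cauchy--Schwarz inequality,
\[
\iint|G_sG_t\,g(s)g(t)|\leq\iint G_s^2\,g(t)^2\leq T,
\qquad
\iint|G_s\,g(s)|\,g(t)^2\leq T^{3/2}.
\]
Since $\rho'g=g^2$, the last term of $H$ contributes at most $-e^{-2}T^2/(2\nu)$ to
\eqref{test}. Hence $T^2\leq C(\nu T+T^{3/2})$, and so $T\leq C\nu\leq C\nu_0\,\nu(\cL)$.
This is the inequality in (iii).

Finally, consider the grid with vertices $\{0,\dots,k\}^2$, and let $o=(0,0)$. Each
segment lies on a cycle of length four, so its endpoints $v,v'$ satisfy
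$d(v,v')\leq3/4$ by Rayleigh monotonicity. By \eqref{decomp},
$\rho''=2d(v,v')-2\leq-1/2$ on that segment. Each segment thus contributes at least
$1/48$ to $\int(\rho')^2$.

The resistance between opposite corners of a grid with $j\times j$ vertices is at
most $2\log j$ \citep[Chapter 9]{LP}. A vertex $(x,y)$ with $x+y$ even is reached from
$o$ by two such diagonal moves, through $((x+y)/2,(x+y)/2)$. Every point is within
distance $1$ of such a vertex. So $\rho\leq4\log(k+1)+1$ everywhere, and this value of
$r$ gives $\nu(\cL)\geq c\,m/\log m$, after decreasing $c$. \qed

\section{Proof of Theorem \ref{universal}}\label{app:universal}

Statement (c) implies (a), because $e^{-v\dR}$ is positive semidefinite for $v\geq0$
\citep{AMR} and
\[
\big(\alpha(s,t)+w\,\dR(s,t)\big)^{-\lambda}=\frac1{\Gamma(\lambda)}\int_0^\infty
u^{\lambda-1}e^{-ua(s)/2}e^{-ua(t)/2}e^{-uw\,\dR(s,t)}\dd u.
\]
Clearly (a) implies (b). Assume (b), and put $f(p,x)=p^{-\lambda}\varphi(x/p)$. Taking
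$a=1$ and two sites shows that $|\varphi|\leq\varphi(0)$.

We test on stars with many segments, as \citet{AMR} do in the isotropic case. Fix
finitely many $(p_j,x_j)\in[0,\infty)^2$ and $c_j\in\R$. Take a star with $q$ segments,
each longer than every $x_j$. On each segment, place a site at distance $x_j$ from the
center, with value $1+2p_j$ and coefficient $c_j/q$. Lemma \ref{free} and the limit
$q\to\infty$ give
\[
\sum_{j,k}c_jc_k\,f(1+p_j+p_k,\;x_j+x_k)\geq0.
\]
Thus $(p,x)\mapsto f(1+p,x)$ is bounded, continuous and positive definite on the
additive semigroup $[0,\infty)^2$. Every such function is the Laplace transform of a
unique finite positive measure on $[0,\infty)^2$ \citep[Section 4.4]{BCR}.
Multiplying that measure by $e^u$, we obtain a measure $\mu$ with
\[
f(p,x)=\int e^{-up-vx}\dd\mu(u,v),\qquad p\geq1,\quad x\geq0.
\]

We have $\mu\{u=0\}=\lim_{p\to\infty}f(p,0)=0$. The relation
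$f(\tau p,\tau x)=\tau^{-\lambda}f(p,x)$ and uniqueness give $\mu(\tau E)=\tau^\lambda\mu(E)$
for Borel sets $E$ and $\tau\geq1$, and hence for all $\tau>0$. Define a finite measure
on $[0,\infty)$ by
\[
F(I)=\Gamma(\lambda+1)\,\mu\{0<u\leq1,\ v/u\in I\}.
\]
Then $\mu\{0<u\leq\tau,\ v/u\in I\}=\tau^\lambda F(I)/\Gamma(\lambda+1)$. In the coordinates
$u$ and $w=v/u$, the measure $\mu$ is therefore
$u^{\lambda-1}\dd u\dd F(w)/\Gamma(\lambda)$. It follows that
$\varphi(x)=f(1,x)=\int(1+wx)^{-\lambda}\dd F(w)$. \qed

\section{Proofs of Proposition \ref{stoch} and Theorem \ref{ext}}\label{app:ext}

In Proposition \ref{stoch}, $\E[X(s)^2]\leq2b(s)a(s)^{-\lambda}<\infty$. Averaging over
$\vartheta$ gives mean zero. It also replaces twice the product of the cosines at $s$
and $t$ by the cosine of the difference of their arguments. By \eqref{sphere} and
Lemma \ref{bridge}, the average of that cosine over $S$ and the $k_i$ is
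\[
\Omega_{(n-1)/2}\big(UWD_0\|z(s)-z(t)\|^2\big)
\prod_{i=1}^m\Omega_2\big(UWD_i|\ell_i|\,|h_i|(1-|h_i|)\big).
\]
By \eqref{decomp} and repeated use of \eqref{sonine}, its average over the Dirichlet
vector is $\Omega_\nu(UW\dR(s,t))$. Integrating over $U$ and $W$ and using
\eqref{laplace} gives \eqref{cova}.

By \eqref{laplace}, the kernel in Theorem \ref{ext} equals
\[
\frac1{\Gamma(\lambda)}\int_0^\infty\!\!\int_0^\infty u^{\lambda-1}
e^{-u\gamma(\theta,\theta')}\,\Omega_\nu\big(uw\,\dR(s,t)\big)\,
C_w(\theta,\theta')\dd u\dd F(w).
\]
The integral converges absolutely, since $|\Omega_\nu|\leq1$ and
$2|C_w(\theta,\theta')|\leq C_w(\theta,\theta)+C_w(\theta',\theta')$. The kernel
$e^{-u\gamma}$ is positive semidefinite by Schoenberg's theorem
\citep[Theorem 3.2.2]{BCR}. The other two kernels in the integrand are positive
semidefinite by admissibility and by assumption. Their product and its integral
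are therefore positive semidefinite. \qed

\end{document}
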